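# LOWER BOUNDS AND SHARP RATES OF CONVERGENCE FOR DIRICHLET MIXTURES OF NORMAL DENSITIES WITH UNKNOWN SCALES

Claude

*Autonomous unpublished manuscript*

We determine the power of the logarithm in the worst-case convergence rate of the posterior distribution and the posterior mean for univariate Dirichlet mixtures of normals. The scales are unknown and range over a compact interval in $(0,\infty)$, the true distribution of the location is compactly supported or sub-Gaussian, and the prior is fixed and satisfies a mild positivity condition. For general location-scale mixtures the rate, in the Hellinger and $L_1$ distances, is exactly $(\log n)/\sqrt n$. For mixtures with an unknown common scale it is exactly $(\log n)/\sqrt n$ in the sub-Gaussian case and $(\log n)/\sqrt{n\log\log n}$ in the compact case. For mixtures with independent location and scale it is $(\log n)/\sqrt n$, up to a factor $\log\log n$ in the compact case. Any rate faster than our lower bounds fails, along a subsequence, on a dense $G_\delta$ set of true parameters. In particular, these Bayes procedures are not minimax. The proofs rest on a small ball inequality for the Dirichlet process and a Turán-type inequality for linear combinations of normal densities.

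*AMS subject classifications.* 62G07, 62G20.

*Key words and phrases.* Dirichlet mixture, location-scale mixture, lower bound, posterior distribution, rate of convergence, small ball probability, Turán's lemma.

## 1. Introduction

Dirichlet mixtures of normals, which go back to Ferguson (1983) and Lo (1984), are standard priors for density estimation. If the true density is itself a normal mixture with scales in a compact interval, the posterior converges at an almost parametric rate. Ghosal and van der Vaart (2001), henceforth GV, proved this for three models, in which the scale is respectively common to all components, independent of the location, and arbitrarily dependent on it. Their best bounds are $(\log n)/\sqrt n$ in the first two models and $(\log n)^{3/2}/\sqrt n$ in the third. For a normal base measure their exponents are $3/2$ and $7/2$. They obtained similar bounds for maximum likelihood, and considered it plausible that the powers of the logarithm could be lowered.

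For maximum likelihood this has turned out to be true. For location mixtures with a known scale and a sub-Gaussian mixing distribution, the nonparametric maximum likelihood estimator has squared Hellinger risk $O((\log n)/n)$. See Theorem 1.1 of Wang and Li (2026), who attribute the univariate case to Hundrieser and Manole. This matches the lower bound of Kim (2014). Chen and Wu (2026) found the minimax rate for compactly supported mixing distributions. Every true density considered here is a sub-Gaussian location mixture of normals with the smallest permitted scale. The rate $\sqrt{(\log n)/n}$ is therefore attainable in all three models.

Less is known about the posterior. For location mixtures, the bound $(\log n)/\sqrt n$ was extended to normal base measures by Walker, Lijoi and Prünster (2007); see also Ghosal and van der Vaart (2017), Chapter 9. Ascolani (2026) gives a detailed description of the posterior when the kernel is known and the truth is a finite mixture. We know of no published lower bound for the priors of GV beyond those valid for all estimators.

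We show that, for these priors, the power of the logarithm is exactly one. The worst-case rates, multiplied by $\sqrt n$, are as follows. They hold for every fixed prior satisfying the positivity condition (P) of Section 2, which places no upper bound on the tails of the base measure.

| Model | Compactly supported location | Sub-Gaussian location |
|---|---|---|
| Unknown common scale | $\log n/\sqrt{\log\log n}$ | $\log n$ |
| Independent location and scale | between $\log n/\log\log n$ and $\log n$ | $\log n$ |
| General location-scale | $\log n$ | $\log n$ |

Thus the exponents $3/2$ and $7/2$ can be reduced to $1$, and no further. The lower bounds apply to the posterior mean as well as to the posterior, and hold in every open set of parameters. In four of the six cases the Bayes estimator is worse than maximum likelihood by at least a factor of order $\sqrt{\log n}$.

The reason can be seen in the density

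$$\phi_\tau(x)(1+\varepsilon\sin\omega x),$$

where $\phi_\tau$ is the $N(0,\tau^2)$ density, $\varepsilon$ is close to $n^{-1/2}$ and $\omega^2$ is a small multiple of $\log n$. This is a mixture of normals with a scale smaller than $\tau$. Ignoring the oscillation costs about $n\varepsilon^2$ in log likelihood, and the prior mass near $\phi_\tau$ is only polynomially small. Reproducing the oscillation takes of the order of $\log n$ components, each with a weight tuned to polynomial accuracy. This has prior probability at most $\exp(-c\log^2n)$. The posterior therefore ignores the oscillation until $n\varepsilon^2$ is of order $\log^2n$. Our examples are variants of this one.

Two inequalities, which appear to be new, make this argument rigorous. Lemma A.1 bounds small ball probabilities of a vector-valued Dirichlet mean, for an arbitrary base measure. Lemma A.2 shows that a linear combination of $k$ normal densities, with scales bounded below, has very little spectrum at frequencies much larger than $\sqrt k$, however close together its components are.

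Several ideas are borrowed. Lemma A.2 combines Turán's lemma [Turán (1984), Nazarov (1994)], the classical argument linking spectral gaps to sign changes [see Eremenko and Novikov (2004)], and the zero count of Kalai, Moitra and Valiant (2010). Deriving posterior lower bounds from a comparison of prior masses is standard; see Castillo (2008). Hermite perturbations were used by Kim (2014), and trigonometric test functions by Ma, Wu and Yang (2025) to bound the error of finite mixtures from below. Category arguments for Bayes procedures go back to Freedman (1965).

Section 2 fixes the setting and Section 3 proves the upper bounds. Section 4 contains a criterion for lower bounds and the main prior estimate. These are applied to location mixtures in Section 5 and to location-scale mixtures in Section 6. Section 7 treats hierarchical priors. The two general inequalities are proved in the Appendix.

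## 2. Notation and preliminaries

Fix $0<\underline\sigma<\bar\sigma<\infty$. For a distribution $G$ on $[\underline\sigma,\bar\sigma]$, put $\phi_G=\int\phi_\sigma\,dG(\sigma)$. The three models are

$$p_{F,\sigma}=F*\phi_\sigma, \tag{2.1}$$

$$p_{F,G}=F*\phi_G, \tag{2.2}$$

$$p_H=\int\phi_\sigma(\cdot-z)\,dH(z,\sigma), \tag{2.3}$$

where $\sigma\in[\underline\sigma,\bar\sigma]$, $F$ is a distribution on $\mathbb R$, and $H$ is a distribution on $\mathbb R\times[\underline\sigma,\bar\sigma]$. The convex set $\mathcal P$ of all densities (2.3) contains the other two models.

Fix $a>0$ and a compact interval $J\subset[\underline\sigma,\bar\sigma]$ of positive length. In each model, the set $\Theta$ of true parameters consists of those whose scales lie in $J$ and whose location distribution $F$ satisfies

$$F[-a,a]=1\quad\text{(compact case)},\qquad\text{or}\qquad\int e^{z^2/a^2}dF(z)\le2\quad\text{(sub-Gaussian case)}.$$

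With the weak topology, $\Theta$ is compact and metrizable. The map $\theta\mapsto p_\theta$ is continuous into $L_1$ by Scheffé's lemma.

Call $\theta$ *simple* if its mixing distributions are finitely supported, its scales are interior to $J$, and $F(-a,a)=1$ or $\int e^{z^2/a^2}dF<2$, according to the case. Simple parameters are dense in $\Theta$.

The prior $\Pi$ is as in GV. In model (2.1), $F\sim\mathrm{DP}(\alpha)$ and, independently, $\sigma$ has law $\beta$. In model (2.2), $F\sim\mathrm{DP}(\alpha)$ and $G\sim\mathrm{DP}(\beta)$ independently. In model (2.3), $H\sim\mathrm{DP}(\gamma)$. Here $\alpha,\beta,\gamma$ are finite measures on $\mathbb R$, $[\underline\sigma,\bar\sigma]$ and $\mathbb R\times[\underline\sigma,\bar\sigma]$, and they do not depend on $n$. We write $m$ for the total mass of $\alpha$ or $\gamma$.

Let $I=[-a,a]$ in the compact case and $I=\mathbb R$ in the sub-Gaussian case. We assume throughout that the measures occurring in the prior satisfy the following condition.

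**(P)** *For some $c_0>0$, we have $\alpha(dz)\ge c_0e^{-z^2/c_0}dz$ on $I$, $\beta(d\sigma)\ge c_0\,d\sigma$ on $J$, and $\gamma(dz,d\sigma)\ge c_0e^{-z^2/c_0}dz\,d\sigma$ on $I\times J$.*

Let $d(p,q)=\|\sqrt p-\sqrt q\|_2$ and $\chi^2(p,q)=\int(p-q)^2/q$. Then

$$d^2(p,q)\le\|p-q\|_1\le2d(p,q),\qquad\|p-q\|_1^2\le\chi^2(p,q).$$

We prove upper bounds for $d$ and lower bounds for $\|\cdot\|_1$, so each result holds for both distances.

The observations $X=(X_1,\dots,X_n)$ are i.i.d. with density $p_\theta$, and $\bar p_n=\int p\,d\Pi(p\mid X)$ is the posterior mean. We call $r_n$ an *upper rate* if, for some $M$,

$$\inf_{\theta\in\Theta}P_\theta^n\Big(\Pi\big(d(p,p_\theta)>Mr_n\mid X\big)\le1/n\ \text{ and }\ d(\bar p_n,p_\theta)\le Mr_n\Big)\to1.$$

Let $E_n(\theta,t)$ be the event that

$$\Pi\big(\|p-p_\theta\|_1\le t\mid X\big)\le1/n\quad\text{and}\quad\|\bar p_n-p_\theta\|_1>t.$$

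We call $r_n$ a *lower rate* if, for every nonempty open $O\subset\Theta$, there is $c>0$ such that

$$\sup_{\theta\in O}P_\theta^n\big(E_n(\theta,cr_n)\big)\to1.$$

A lower rate also restricts the behavior at fixed parameters.

**LEMMA 2.1.** *Let $r_n$ be a lower rate, and let $\varepsilon_n>0$ satisfy $\liminf\varepsilon_n/r_n=0$. Then, for all $\theta$ in a dense $G_\delta$ subset of $\Theta$ and all $M$,*

$$\limsup_{n\to\infty}P_\theta^n\big(E_n(\theta,M\varepsilon_n)\big)=1.$$

PROOF. Let $U_j$ be the interior of the set of $\theta$ such that $P_\theta^n(E_n(\theta,j\varepsilon_n))>1-1/j$ for some $n\ge j$. Given a nonempty open $O$, choose $n\ge j$ and $\theta\in O$ with $cr_n\ge2j\varepsilon_n$ and $P_\theta^n(E_n(\theta,cr_n))>1-1/j$. For $\theta'$ near $\theta$, we have $E_n(\theta,cr_n)\subset E_n(\theta',j\varepsilon_n)$, and $P_{\theta'}^n$ is close to $P_\theta^n$ in total variation. Hence $\theta\in U_j$. Thus each $U_j$ is open and dense, and Baire's theorem applies to $\bigcap_jU_j$. $\square$

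Consequently, if $r_n$ is both an upper and a lower rate, the posterior converges at rate $\varepsilon_n$ at every fixed $\theta\in\Theta$ if and only if $\liminf\varepsilon_n/r_n>0$.

We write $\ell=\log n$ and $\hat f(\xi)=\int e^{i\xi x}f(x)\,dx$, and similarly for measures. The letter $Z$ denotes a standard normal variable. Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$. In the lower bounds they may depend on $O$. Estimates involving $n$ are asserted for sufficiently large $n$.

We use the following four known results.

**(R1)** [Ghosal, Ghosh and van der Vaart (2000), Theorem 7.1.] Suppose that, in a family of distributions and for every $\delta>\delta_0$, the set $\{P:d(P,P_0)\le2\delta\}$ contains at most $N$ points at mutual distances at least $\delta/2$. Then for every $\delta>\delta_0$ there is a test $\varphi$ such that, with $c$ universal,

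$$P_0^n\varphi\le\frac{Ne^{-cn\delta^2}}{1-e^{-cn\delta^2}},\qquad\sup_{d(P,P_0)>\delta}P^n(1-\varphi)\le e^{-cn\delta^2}.$$

**(R2)** [Kalai, Moitra and Valiant (2010).] A nontrivial real linear combination of $k$ normal densities with distinct variances has at most $2(k-1)$ real zeros.

**(R3)** [Janson (1997), Chapter 5.] A real polynomial $q$ of degree at most $N$ satisfies $Eq(Z)^4\le9^N(Eq(Z)^2)^2$.

**(R4)** [Bernstein's inequality; Boas (1954), Chapter 11.] If $g$ is entire of exponential type at most $v$ and bounded on $\mathbb R$, then $\|g^{(j)}\|_\infty\le v^j\|g\|_\infty$.

For $g$ as in (R4), Taylor expansion gives $g*\phi_\tau=\sum_j(\tau^2/2)^jg^{(2j)}/j!$. Hence $g=\tilde g*\phi_\tau$ with $\tilde g=\sum_j(-\tau^2/2)^jg^{(2j)}/j!$. It follows that, for every finite signed measure $\mu$,

$$\Big|\int g\,d\mu\Big|=\Big|\int\tilde g\,(\mu*\phi_\tau)\Big|\le e^{\tau^2v^2/2}\|g\|_\infty\|\mu*\phi_\tau\|_1. \tag{2.4}$$

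## 3. Upper bounds

**THEOREM 3.1.** *Under (P), $(\log n)/\sqrt n$ is an upper rate in all three models, in both the compact and the sub-Gaussian case. In the compact case of model (2.1), $(\log n)/\sqrt{n\log\log n}$ is an upper rate.*

GV match of the order of $\ell^2$ mixed moments in model (2.3). The improvement comes from matching of the order of $\ell$ derivatives of the density instead.

Choose $T\asymp\sqrt\ell$ such that, for all $\theta\in\Theta$, both $P_\theta$ and the location distribution put mass at most $n^{-6}$ outside $[-T,T]$. Put $\Lambda p=(p(0),p'(0),\dots,p^{(D-1)}(0))$, and recall that

$$\|\phi_\sigma^{(j)}\|_1\le\sigma^{-j}\sqrt{j!},\qquad\|\phi_\sigma^{(j)}\|_\infty\le\sigma^{-j-1}\sqrt{j!}. \tag{3.1}$$

By Taylor's formula, we can take $D\asymp\ell$ such that, whenever $p,q\in\mathcal P$ and $\Lambda p=\Lambda q$,

$$\int_{-T}^T|p-q|\le\frac{4T}{\underline\sigma}\Big(\frac{eT^2}{\underline\sigma^2D}\Big)^{D/2}\le n^{-6}. \tag{3.2}$$

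Write $R_n(p)=\prod_{j\le n}(p/p_\theta)(X_j)$. The next three lemmas are also needed for the lower bounds. The first is based on a local entropy estimate. Related estimates for location mixtures appear in Chen and Wu (2026) and Wang and Li (2026).

**LEMMA 3.1.** *There are $c,C>0$ such that, if $\theta\in\Theta$ and $n\varepsilon^2\ge C\ell$, then with $P_\theta^n$-probability at least $1-2e^{-cn\varepsilon^2}$,*

$$\int_{d(p,p_\theta)>\varepsilon}R_n\,d\Pi\le e^{-cn\varepsilon^2}.$$

PROOF. Let $d_T$ be the Hellinger distance between the laws of $X_11\{|X_1|\le T\}$. Comparing affinities gives $d_T^2(p,p_\theta)\ge d^2(p,p_\theta)-2n^{-3}$. By (3.2), $\Lambda p=\Lambda q$ implies $d_T(p,q)\le n^{-2}$.

Let $\delta>n^{-1/2}$. Since $d_T^2$ is convex, the set $\mathcal B=\{p\in\mathcal P:d_T(p,p_\theta)\le2\delta\}$ is convex, and $V=\Lambda\mathcal B$ is a bounded convex subset of $\mathbb R^D$. Let $q_1,\dots,q_N\in\mathcal B$ have mutual $d_T$-distances at least $\delta/2$, and put $t=2^{-10}$. For every $q\in\mathcal B$, convexity gives

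$$d_T\big(q_j,(1-t)q_j+tq\big)\le4\delta\sqrt t=\delta/8.$$

The subsets $(1-t)\Lambda q_j+tV$ of $V$ are therefore disjoint, since a common point would put two of the $q_j$ within $\delta/4+n^{-2}$ of each other. Comparing volumes in the affine hull of $V$ gives $N\le2^{10D}$.

Apply (R1) to the censored observations with $\delta=\varepsilon/2$. If $C$ is large, we obtain a test $\varphi$ of $p_\theta$ against $\{p\in\mathcal P:d(p,p_\theta)>\varepsilon\}$ with both errors at most $e^{-2cn\varepsilon^2}$, for some $c>0$. By Fubini's theorem, the integral in the lemma multiplied by $1-\varphi$ has expectation at most $e^{-2cn\varepsilon^2}$. Markov's inequality completes the proof. $\square$

**LEMMA 3.2.** *Let $p^*$ belong to the model under consideration. Suppose that each of its mixing distributions has at most $N\le n$ atoms, with locations in $I\cap[-T,T]$ and scales in $J$. Then*

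$$\Pi(\|p-p^*\|_1\le n^{-5})\ge e^{-CN\ell}.$$

PROOF. By Sethuraman (1994), a Dirichlet process of total mass $m$ is $\sum_jV_j\prod_{k<j}(1-V_k)\,\delta_{Y_j}$. The $V_j$ are $\mathrm{Beta}(1,m)$, the $Y_j$ follow the normalized base measure, and all are independent. Write the target distribution in the same form, with values $v_j,y_j$ for $j\le N$ and $v_N=1$.

Require $|V_j-v_j|\le n^{-7}$ and $|Y_j-y_j|\le n^{-7}$ for $j\le N$. By (P), each requirement has probability at least $n^{-C}$. Impose these requirements on each Dirichlet process in the prior, and the analogous one on $\sigma$ in model (2.1).

The weights are the law of the first success in independent trials with success probabilities $V_j$. By coupling, they differ from the target weights by at most $Nn^{-7}$ in total variation. Since $(z,\sigma)\mapsto\phi_\sigma(\cdot-z)$ is Lipschitz into $L_1$, we get $\|p-p^*\|_1\lesssim n^{-6}$. $\square$

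**LEMMA 3.3.** *If $p_1\in\mathcal P$ and $\chi^2(p_\theta,p_1)\le\delta^2\le1$, then with $P_\theta^n$-probability at least $1-3/n$,*

$$\int R_n\,d\Pi\ge\frac1{2n}e^{-n\delta^2}\,\Pi(\|p-p_1\|_1\le n^{-4}).$$

PROOF. The product $\prod_j(p_\theta/p_1)(X_j)$ has expectation at most $e^{n\delta^2}$, so it exceeds $ne^{n\delta^2}$ with probability at most $1/n$. For $p$ in the indicated ball, put $u_p=(1-p/p_1)_+\le1$. Then

$$\prod_j\frac p{p_1}(X_j)\ge1-\sum_ju_p(X_j),\qquad\int u_pp_\theta\le\Big(2\int u_p^2p_1\Big)^{1/2}\le n^{-2}.$$

Hence the $\Pi$-average of $\sum_ju_p(X_j)$ over the ball exceeds $1/2$ with probability at most $2/n$. Combining the two bounds proves the lemma. $\square$

PROOF OF THEOREM 3.1. Condition the true mixing distribution on $|z|\le T$, and call the resulting density $p'$. By Carathéodory's theorem (Lemma A.1 of GV), this mixing distribution can be replaced by one with at most $D+1$ atoms, all in its support, without changing $\Lambda p'$. In model (2.2), do this first for $F$ and then for $G$. By (3.2) and the choice of $T$, the resulting density $p^*$ satisfies $\|p^*-p_\theta\|_1\lesssim n^{-6}$.

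In the compact case of model (2.1), match instead the moments of $F$ of order less than $N$, using at most $N$ atoms. Taylor expansion in $L_1$ and (3.1) give

$$\|p^*-p_\theta\|_1\le2(a/\underline\sigma)^N/\sqrt{N!}\le n^{-5}$$

for some $N\asymp\ell/\log\ell$.

In each case, Lemma 3.2 yields $\Pi(\|p-p_\theta\|_1\le n^{-4})\ge e^{-Cnr_n^2}$ uniformly in $\theta$, where $r_n$ is the asserted rate. Apply Lemma 3.3 with $p_1=p_\theta$, and Lemma 3.1 with $\varepsilon=Mr_n$ and $M$ large. With probability at least $1-4/n$, we obtain $\Pi(d(p,p_\theta)>Mr_n\mid X)\le1/n$. On this event, convexity gives $d^2(\bar p_n,p_\theta)\le M^2r_n^2+2/n$. $\square$

## 4. Prior estimates

Put $\rho=\ell^2/\sqrt n$ and $\eta=\underline\sigma^2/8$. For a density $p_1$ and a real linear functional $L$ on $L_1$, define

$$A_n=\big\{p:\|p-p_1\|_1\le\rho,\ |L(p-p_1)|\ge n^{-1/2}\big\}.$$

In the applications, $p_1$ is a finite mixture and $L$ is a Fourier coefficient at a high frequency.

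**THEOREM 4.1.** *Let $\lambda_n\le\ell^2$ and $\lambda_n/\ell\to\infty$. Suppose that, for every nonempty open $O\subset\Theta$, there are $c,C>0$ such that for all large $n$ there exist $p_1\in\mathcal P$ and $L$ of norm at most one with the following properties:*

(i) *$\Pi(\|p-p_1\|_1\le n^{-4})\ge n^{-C}$.*

(ii) *For every $\varepsilon\in[n^{-1/2},\ell n^{-1/2}]$, there is $\theta\in O$ with $\chi^2(p_\theta,p_1)\le C\varepsilon^2$ and $L(p_\theta-p_1)\ge c\varepsilon$.*

(iii) *$\Pi(A_n)\le e^{-c\lambda_n}$.*

*Then $\sqrt{\lambda_n/n}$ is a lower rate.*

PROOF. We may assume that $c\le1\le C$. Take $\theta$ from (ii) with $\varepsilon^2=c\lambda_n/(4Cn)$. By (i) and Lemma 3.3, and by (iii) and Markov's inequality,

$$\int R_n\,d\Pi\ge e^{-c\lambda_n/3},\qquad\int_{A_n}R_n\,d\Pi\le e^{-2c\lambda_n/3}$$

with probability tending to one.

Since $\|p_\theta-p_1\|_1=o(\rho)$, the inequality $\|p-p_1\|_1>\rho$ implies $d(p,p_\theta)>\rho/3$. By Lemma 3.1, the integral of $R_n$ over these $p$ is at most $e^{-c'\ell^4}$, again with probability tending to one. On the intersection of these events,

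$$\Pi\big(|L(p-p_1)|\ge n^{-1/2}\mid X\big)\le1/n,\qquad|L(\bar p_n-p_1)|\le n^{-1/2}+2/n.$$

Every density $p$ satisfies $\|p-p_\theta\|_1\ge c\varepsilon-|L(p-p_1)|$, and $\varepsilon\sqrt n\to\infty$. Hence $E_n(\theta,c\varepsilon/2)$ occurs. $\square$

The following estimate supplies condition (iii).

**THEOREM 4.2.** *Fix $K$, and let $\omega=\omega_n>0$ satisfy $\omega^2/\log\ell\to\infty$. Assume one of the following:*

(a) *The model is (2.3), $p_1\in\mathcal P$ has at most $K$ components, and $L(f)=\operatorname{Re}(u\hat f(\omega))$ with $|u|=1$.*

(b) *The model is (2.1) or (2.2), $p_1=F_1*\phi_{G_1}$ where $F_1$ is supported on at most $K$ points, and*

$$L(f)=\operatorname{Im}\big(\hat f(\omega)\overline{\hat F_1(\omega)}\big). \tag{4.1}$$

*Then $\Pi(A_n)\le e^{-c\omega^4}$.*

PROOF. In case (a), put $\psi(z,\sigma)=\phi_\sigma(\cdot-z)$. In case (b), condition on $G$, which is $\delta_\sigma$ in model (2.1), and put $\psi(z)=\phi_G(\cdot-z)$ and $H=F$. In both cases, $p=\int\psi\,dH$ for a Dirichlet process $H$.

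Choose an integer $k\asymp\omega^2$ with $19^{2K(k+2)}\le e^{\eta\omega^2}$. We claim that

$$|L(f)|\le e^{-2\eta\omega^2}\|f\|_1 \tag{4.2}$$

whenever $f$ is a real linear combination of $p_1$ and $k+1$ values of $\psi$.

In case (a), this follows from Lemma A.2(iii). In case (b), write $f=\mu*\phi_G+tp_1$, where $\mu$ is supported on $k+1$ points. Since $\hat p_1\overline{\hat F_1}$ is real,

$$\operatorname{Im}\big(\hat f\,\overline{\hat F_1}\big)=\hat\phi_G\operatorname{Im}\big(\hat\mu\overline{\hat F_1}\big).$$

The left side is bounded in absolute value by $\|f\|_1$. The last factor is the Fourier transform of a complex measure on at most $2K(k+1)$ points. Moreover, $0<\hat\phi_G(\omega)\le e^{-3\eta\omega^2}\hat\phi_G(\xi)$ for $|\xi|\le\omega/2$. Lemma A.2(i) now gives (4.2).

Let $V$ be the span of any $k$ values of $\psi$, and let $v_y$ be a point of $V$ nearest to $\psi(y)$ in $L_1$. Since $H$ is almost surely discrete and $\|v_y\|_1\le2$, we can write

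$$p-p_1=\Big(\int v_y\,dH(y)-p_1\Big)+\int\big(\psi(y)-v_y\big)\,dH(y).$$

Apply (4.2) to the first term and to each $\psi(y)-v_y$. Taking the infimum over $V$ gives, with $\Delta_k$ as in Lemma A.1,

$$|L(p-p_1)|\le e^{-2\eta\omega^2}\big(\|p-p_1\|_1+2\Delta_k(H)\big).$$

Because $e^{\eta\omega^2}/\ell^2\to\infty$, it follows that $\Delta_k(H)\ge\rho e^{\eta\omega^2}$ on $A_n$. Lemma A.1 therefore yields

$$\Pi(A_n)\le\big(2(m+k)e^{-\eta\omega^2}\big)^k\le e^{-c\omega^4}.\qquad\square$$

## 5. Lower bounds: Location mixtures

**THEOREM 5.1.** *In model (2.1), under (P), $(\log n)/\sqrt n$ is a lower rate in the sub-Gaussian case, and $(\log n)/\sqrt{n\log\log n}$ is a lower rate in the compact case.*

Both rates match Theorem 3.1. We first construct a small oscillating perturbation of a normal distribution.

**LEMMA 5.1.** *There is $c_1>0$, depending only on $\bar\sigma$, with the following property. Fix $\sigma\in[\underline\sigma,\bar\sigma]$. Let $s=s_n\in(0,1]$ and $\tau^2=\sigma^2+s^2$, and let $\omega=\omega_n\to\infty$ with $\omega^2\le c_1\ell/\log(2/s)$. For large $n$ and every $\varepsilon\in[n^{-1/2},\ell n^{-1/2}]$, there is a distribution $\nu$ on $[-2s\sqrt\ell,2s\sqrt\ell]$, with density at most $3\phi_s$, such that*

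$$\chi^2(\nu*\phi_\sigma,\phi_\tau)\le\varepsilon^2,\qquad e^{-\sigma^2\omega^2/2}\operatorname{Im}\hat\nu(\omega)\ge\varepsilon/3.$$

PROOF. Let $h_j$ be the Hermite polynomials, orthonormal for $N(0,1)$. The Fourier transform of $h_j(\cdot/\tau)\phi_\tau$ is $(i\tau\xi)^je^{-\tau^2\xi^2/2}/\sqrt{j!}$. Hence

$$\big(h_j(\cdot/s)\phi_s\big)*\phi_\sigma=(s/\tau)^jh_j(\cdot/\tau)\phi_\tau.$$

Put $\lambda=\tau^2\omega^2$, $N=\lceil2\lambda\rceil$, $a_j=(e^{-\lambda}\lambda^j/j!)^{1/2}$, and

$$q=\sum_{j\le N,\ j\text{ odd}}(-1)^{(j-1)/2}a_j(\tau/s)^jh_j,\qquad g=\big(q(\cdot/s)\phi_s\big)*\phi_\sigma.$$

Then

$$\int g^2/\phi_\tau=\operatorname{Im}\hat g(\omega)=\sum_{j\le N,\ j\text{ odd}}a_j^2\to\frac12, \tag{5.1}$$

because the sum is the probability that a Poisson variable with mean $\lambda\to\infty$ is odd and at most $N$. If $c_1$ is small, (R3) gives

$$Eq(Z)^4\le9^N(\tau/s)^{4N}\le\sqrt n.$$

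Let $A=\{x:|\varepsilon q(x)|\le1,\ |x|\le2\sqrt\ell\}$. Uniformly in $\varepsilon$,

$$P(Z\notin A)\le\varepsilon^4\sqrt n+2n^{-2}=o(\varepsilon^2),$$

$$E\big[(1+\varepsilon q(Z))^21\{Z\notin A\}\big]\le4P(Z\notin A)+2\varepsilon^4\sqrt n=o(\varepsilon^2).$$

Let $\nu$ have density

$$\frac{(1+\varepsilon q(z/s))\,1_A(z/s)\,\phi_s(z)}{P(Z\in A)}.$$

As $q$ is odd and $A$ is symmetric, this is a probability density. It has the required support and upper bound. By the preceding estimates, it equals $(1+\varepsilon q(\cdot/s))\phi_s+f$ with $\int f^2/\phi_s=o(\varepsilon^2)$.

Thus $\nu*\phi_\sigma=\phi_\tau+\varepsilon g+f*\phi_\sigma$. The Cauchy–Schwarz inequality gives

$$\|f*\phi_\sigma\|_1^2\le\int(f*\phi_\sigma)^2/\phi_\tau\le\int f^2/\phi_s=o(\varepsilon^2).$$

Both assertions now follow from (5.1). $\square$

The next lemma places this perturbation in an arbitrary open set. We include model (2.2) for use in Section 6, and regard (2.1) as the case of a degenerate $G$.

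**LEMMA 5.2.** *In model (2.1) or (2.2), for every nonempty open $O\subset\Theta$, conditions (i) and (ii) of Theorem 4.1 hold for some $p_1$ in the model and some $L$, both of the form in Theorem 4.2(b). One can take $\omega^2\asymp\ell$ in the sub-Gaussian case and $\omega^2\asymp\ell/\log\ell$ in the compact case.*

PROOF. Choose a simple parameter $(F_1,G_0)\in O$, and let $K$ be the number of atoms of $F_1$. In the compact case, take $s=1/\ell$. In the sub-Gaussian case, take $s$ to be a sufficiently small constant.

Then $(F_1*\nu,G_0)\in O$ for every $\nu$ as in Lemma 5.1. In the compact case this holds because $s\sqrt\ell\to0$. In the sub-Gaussian case it holds because, as $s\to0$, both $F_1*\nu\to F_1$ and $\int e^{z^2/a^2}d(F_1*\nu)\to\int e^{z^2/a^2}dF_1$, uniformly over distributions $\nu$ with density at most $3\phi_s$.

Let $G_1$ be the image of $G_0$ under $\sigma\mapsto\sqrt{\sigma^2+s^2}$. For small $s$ it is supported in $J$. Put $p_1=F_1*\phi_{G_1}$. Condition (i) follows from Lemma 3.2.

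The average of $|\hat F_1|^2$ over an interval converges to the sum of the squared weights of $F_1$ as the length of the interval grows, uniformly in its position. This sum is at least $1/K$. We can therefore choose $\omega$, below $(c_1\ell/\log(2/s))^{1/2}$ and within a bounded distance of it, such that $|\hat F_1(\omega)|^2\ge1/(2K)$.

Apply Lemma 5.1 with $\sigma$ equal to the smallest support point of $G_0$, and put $\theta=(F_1*\nu,G_0)$. The divergence $\chi^2$ is jointly convex and does not increase under convolution. Hence $\chi^2(p_\theta,p_1)\le\varepsilon^2$. Finally, for $L$ in (4.1),

$$L(p_\theta-p_1)=|\hat F_1(\omega)|^2\,\hat\phi_{G_0}(\omega)\operatorname{Im}\hat\nu(\omega)\ge\frac{G_0\{\sigma\}}{6K}\,\varepsilon.\qquad\square$$

In the compact case, Theorem 4.2 gives the exponent $\ell^2/(\log\ell)^2$. When the scale is common to all components, this can be improved to the exact order.

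**LEMMA 5.3.** *In model (2.1), let $p_1=F_1*\phi_{\sigma_1}$ and $L$ be as in Theorem 4.2(b), with $\omega^2\asymp\ell/\log\ell$. Then $\Pi(A_n)\le e^{-c\ell^2/\log\ell}$.*

PROOF. Condition on $\sigma$, and suppose that $p=F*\phi_\sigma$ satisfies $\|p-p_1\|_1\le\rho$. Put $j=\lceil\ell/(B\log\ell)\rceil$, where the constant $B$ is so large that $19^{2K(j+1)}\le e^{\eta\omega^2}$.

A positive measure minus a measure supported on $r$ points has at most $2r$ sign changes, in the sense of the Appendix: count each of these points twice. We use this observation in the first two of three cases.

*Case 1: $\sigma\ge\sigma_1$.* Here $p-p_1=(F'-F_1)*\phi_{\sigma_1}$ for a distribution $F'$. By Lemma A.2(ii),

$$|L(p-p_1)|\le19^{2K}e^{-3\eta\omega^2}\rho<n^{-1/2}.$$

So $p\notin A_n$.

*Case 2: $u^2:=\sigma_1^2-\sigma^2\in(0,\ell^{-B}]$.* Let $Q$ be the Gauss quadrature for $N(0,u^2)$ with $j+1$ nodes, which has the same moments up to order $2j+1$. Put $F_2=F_1*Q$. By Taylor expansion, (3.1) and $EZ^{2j}\le\sqrt{(2j)!}$,

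$$\|F_2*\phi_\sigma-p_1\|_1\le2(u/\underline\sigma)^{2j}\le n^{-3/4}.$$

Lemma A.2(ii), applied to $F-F_2$, gives

$$|L(p-p_1)|\le2\rho e^{-2\eta\omega^2}+n^{-3/4}<n^{-1/2}.$$

Again $p\notin A_n$.

*Case 3: $u^2=\sigma_1^2-\sigma^2>\ell^{-B}$.* Put $\psi(z)=\phi_\sigma(\cdot-z)$ and $k=\lfloor c_2\ell/\log\ell\rfloor$. For arbitrary $z_1,\dots,z_k$, the function

$$g(z)=\prod_{r=1}^k\sin^2\frac{z-z_r}{k}$$

has exponential type $2$, takes values in $[0,1]$, and vanishes at each $z_r$. Apply (2.4) first to the measures $\delta_z-\sum_rb_r\delta_{z_r}$, and then to $F-F_1*N(0,u^2)$. This gives

$$\operatorname{dist}\big(\psi(z),\operatorname{span}\{\psi(z_1),\dots,\psi(z_k)\}\big)\ge e^{-2\bar\sigma^2}g(z), \tag{5.2}$$

$$\int g\,dF\ge\int g\,d\big(F_1*N(0,u^2)\big)-e^{2\bar\sigma^2}\rho. \tag{5.3}$$

For $0<v\le1$ and any $x$, the variable $x+vZ$ modulo $\pi$ has density at most $1/v$. Thus $P(|\sin(x+vZ)|\le tv)\le\pi t$ for $t>0$, and so $E\log|\sin(x+vZ)|\ge\log v-\pi$. Take $v=u/k$. By Jensen's inequality, the integral on the right of (5.3) is at least $(e^{-\pi}u/k)^{2k}$. This exceeds $n^{-1/8}$ if $c_2$ is small.

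Hence (5.2) and (5.3) imply $\Delta_k(F)\ge n^{-1/4}$. By Lemma A.1,

$$\Pi(A_n\mid\sigma)\le\big(2(m+k)\rho n^{1/4}\big)^k\le n^{-k/5}.$$

All bounds are uniform in $\sigma$, and the lemma follows. $\square$

PROOF OF THEOREM 5.1. Apply Theorem 4.1, with conditions (i) and (ii) given by Lemma 5.2. In the sub-Gaussian case, Theorem 4.2(b) gives (iii) with $\lambda_n=\ell^2$. In the compact case, Lemma 5.3 gives it with $\lambda_n=\ell^2/\log\ell$. $\square$

## 6. Lower bounds: Location-scale mixtures

**THEOREM 6.1.** *In model (2.2), under (P), $(\log n)/\sqrt n$ is a lower rate in the sub-Gaussian case, and $(\log n)/(\sqrt n\log\log n)$ is a lower rate in the compact case.*

PROOF. Lemma 5.2 and Theorem 4.2(b) verify the conditions of Theorem 4.1, with $\lambda_n=\ell^2$ and $\lambda_n=\ell^2/(\log\ell)^2$, respectively. $\square$

In the general model, compact support brings no gain at all.

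**THEOREM 6.2.** *In model (2.3), under (P), $(\log n)/\sqrt n$ is a lower rate in both the compact and the sub-Gaussian case.*

We must produce a frequency of order $\sqrt\ell$ from a mixing distribution on a fixed small rectangle. We do this by taking high-order differences in the variance. Their negative weights are absorbed by a diffuse representation of a single normal density.

In the rest of this section, mixing measures are written in the coordinates $(z,t)$ with $t=\sigma^2$, and the notation $p_\mu$ is extended to signed measures. For $0<4b<t_1$, put

$$R=[-b,b]\times[t_1-4b,t_1],\qquad R'=[-b/2,b/2]\times[t_1-3b,t_1-b].$$

**LEMMA 6.1.** *There is a distribution $\Gamma$ on $R$ with $p_\Gamma=\phi_{\sqrt{t_1}}$ which dominates a positive multiple of Lebesgue measure on $R'$.*

PROOF. Let $W$ be a standard Brownian motion. Let $S$ be the minimum of its exit time from $(-b,b)$ and an independent uniform variable on $[0,4b]$. Take $\Gamma$ to be the law of $(W_S,t_1-S)$.

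For each $x$, the process $\phi_{\sqrt{t_1-u}}(x-W_u)$, $0\le u\le4b$, is a bounded martingale. Optional stopping gives $p_\Gamma(x)=\phi_{\sqrt{t_1}}(x)$.

Moreover, $\Gamma(dz,dt)\ge(4b)^{-1}\kappa_{t_1-t}(z)\,dz\,dt$ on $R'$, where $\kappa_u$ is the density at time $u$ of Brownian motion killed on leaving $(-b,b)$. This density is jointly continuous and positive for $u>0$ and $|z|<b$. $\square$

**LEMMA 6.2.** *There are $x_0,C>0$, depending only on $b$ and $t_1$, with the following property. For every large integer $j$, there is a signed measure $\mu$ on $R'$, of total mass zero and with density bounded in absolute value by $C^j$, such that $g=p_\mu$ is even and*

$$\hat g(x_0\sqrt j)\ge\frac12,\qquad\int g^2/\phi_{\sqrt{t_1}}\le C.$$

PROOF. Put $t_2=t_1-2b$ and

$$\mu_0=\sum_{k=0}^j(-1)^{j-k}\binom jk\delta_{(0,\,t_2-bk/j)}.$$

This measure has total mass zero and total variation $2^j$. The Fourier transform of $p_{\mu_0}$ is

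$$\Phi(\xi)=e^{-t_2\xi^2/2}\big(e^{b\xi^2/(2j)}-1\big)^j.$$

For $x>0$, we have $\Phi(x\sqrt j)=e^{jf(x)}$, where

$$f(x)=-(t_2-b)x^2/2+\log\big(1-e^{-bx^2/2}\big).$$

The second term has the decreasing derivative $bx/(e^{bx^2/2}-1)$, and $t_2-b>b$. Hence $f''\le-b$. Since $f$ tends to $-\infty$ at $0$ and at $\infty$, it has a unique maximizer $x_0$. With $\omega=x_0\sqrt j$,

$$\Phi(r)\le\Phi(\omega)e^{-b(r-\omega)^2/2},\qquad r\ge0. \tag{6.1}$$

Let $U$ be the uniform distribution on $[-j^{-2},j^{-2}]\times[0,j^{-2}]$, and put $\mu=(\mu_0*U)/\Phi(\omega)$, with convolution in the plane. For large $j$, this measure is supported in $R'$. Its density is bounded in absolute value by $j^42^je^{-jf(x_0)}\le C^j$. The function $g=p_\mu$ is even, and

$$\hat g=\frac{\Phi\Psi}{\Phi(\omega)},\qquad\Psi(\xi)=\int e^{iz\xi-t\xi^2/2}\,dU(z,t).$$

In particular, $\hat g(\omega)=\Psi(\omega)\to1$.

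It remains to bound the tails of $g$. For real $\xi,y$, put $r=|\xi+iy|$. From $|e^w-1|\le e^{|w|}-1$ we get

$$|\Phi(\xi+iy)|\le e^{t_2y^2}\Phi(r).$$

Also, $|\Psi(\xi+iy)|\le2e^{by^2/2}$ for large $j$. Since $|r-|\xi||\le|y|$, (6.1) gives, uniformly in $j$ and $y$,

$$\int|\hat g(\xi+iy)|\,d\xi\lesssim(1+|y|)e^{(t_2+b/2)y^2}\lesssim e^{(t_1-b)y^2}.$$

Shifting the line of integration in the Fourier inversion formula yields $|g(x)|\lesssim e^{xy+(t_1-b)y^2}$ for every $y$. Minimizing over $y$, we obtain

$$g(x)^2\lesssim e^{-x^2/(2(t_1-b))}.$$

Hence $\int g^2/\phi_{\sqrt{t_1}}$ is bounded uniformly in $j$. $\square$

PROOF OF THEOREM 6.2. Given $O$, choose a simple $H_1\in O$ and put $p_1=p_{H_1}$. Condition (i) of Theorem 4.1 holds by Lemma 3.2.

Let $(z_1,t_1)$ be an atom of $H_1$, with weight $w$. Choose $b$ so small that every distribution obtained from $H_1$ by spreading this atom over $(z_1,0)+R$ belongs to $O$. Apply Lemma 6.2 with $j\asymp\ell$ chosen so that $C^j\le n^{1/4}$. Put

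$$\omega=x_0\sqrt j,\qquad L(f)=\operatorname{Re}\big(e^{-i\omega z_1}\hat f(\omega)\big).$$

For $\varepsilon\le\ell n^{-1/2}$, the density of $\varepsilon\mu$ tends to zero uniformly. By Lemma 6.1, $w\Gamma+\varepsilon\mu$ is therefore a positive measure of mass $w$ on $R$. Replace the atom by the translate of this measure by $(z_1,0)$. The result is a parameter $\theta\in O$ with

$$p_\theta=p_1+\varepsilon g(\cdot-z_1).$$

Since $p_1\ge w\phi_{\sqrt{t_1}}(\cdot-z_1)$, we have $\chi^2(p_\theta,p_1)\le C\varepsilon^2/w$. Also, $L(p_\theta-p_1)\ge\varepsilon/2$. This is condition (ii).

Finally, $\omega^2\asymp\ell$, so Theorem 4.2(a) gives condition (iii) with $\lambda_n=\ell^2$. $\square$

## 7. Extensions and variations

In applications, the precision and the parameters of the base measure often receive priors of their own. This does not remove the loss.

**THEOREM 7.1.** *Suppose that the prior has the form described in Section 2 conditionally on a hyperparameter whose distribution does not depend on $n$. Assume that, for some $c_0>0$, with positive probability (P) holds and the total masses of the base measures are at most $1/c_0$. Assume also that $Ee^{tm}<\infty$ for some $t>0$. Then the conclusions of Theorems 3.1, 5.1, 6.1 and 6.2 hold.*

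PROOF. Apart from being supported on $\mathcal P$, the prior enters the proofs only through Lemmas 3.2 and A.1. The bound of Lemma 3.2 is uniform on the stated event, so it changes only by a constant factor. Lemma A.1 can be applied conditionally on the hyperparameter. The factor $(m+k)^k$ is then replaced by $E(m+k)^k\le(Ck)^k$, which affects neither Theorem 4.2 nor Lemma 5.3. $\square$

This covers a normal base measure for the location with random mean and variance, together with a gamma prior on the precision.

Our lower bounds concern the worst case in each open set and, through Lemma 2.1, generic parameters along subsequences. The posterior may converge faster at particular parameters. The proofs use the assumption that $J$ has positive length, and do not apply to a known scale. We have also not treated a precision that grows with $n$, as in Theorem 7.1 of GV. Finally, in the compact case of model (2.2), a factor $\log\log n$ separates our upper and lower bounds, and we do not know the exact order.

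## APPENDIX

Let $\psi$ be a bounded continuous map from a closed subset of a Euclidean space into a real separable Banach space. For a distribution $H$, put

$$\Delta_k(H)=\inf_{y_1,\dots,y_k}\int\operatorname{dist}\big(\psi(y),\operatorname{span}\{\psi(y_1),\dots,\psi(y_k)\}\big)\,dH(y).$$

The integral is upper semicontinuous in $(y_1,\dots,y_k)$. The infimum may therefore be taken over a countable dense set, and $\Delta_k$ is measurable.

**LEMMA A.1.** *Let $H\sim\mathrm{DP}(\gamma)$, where $\gamma$ has total mass $m$. For every vector $f$, every $k\ge1$ and all $\rho,\delta>0$,*

$$P\Big(\Big\|\int\psi\,dH-f\Big\|\le\rho,\ \Delta_k(H)\ge\delta\Big)\le\Big(\frac{2(m+k)\rho}{\delta}\Big)^k.$$

PROOF. Let $B$ be the event $\|\int\psi\,dH-f\|\le\rho$. Given $H$, draw $Y=(Y_0,\dots,Y_k)$ i.i.d. from $H$. For $1\le j\le k$, put

$$d_j=\operatorname{dist}\big(\psi(Y_j),\operatorname{span}\{\psi(Y_0),\dots,\psi(Y_{j-1})\}\big).$$

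Successive conditioning gives $E(d_1\cdots d_k\mid H)\ge\Delta_k(H)^k$. Hence

$$\delta^kP\big(B,\ \Delta_k(H)\ge\delta\big)\le E\big[d_1\cdots d_k\,P(B\mid Y)\big]. \tag{A.1}$$

By conjugacy [Ferguson (1973)], $H$ given $Y$ is $\mathrm{DP}(\gamma+\sum_j\delta_{Y_j})$. It is therefore distributed as

$$S\sum_{j=0}^kU_j\delta_{Y_j}+(1-S)H',$$

where $S\sim\mathrm{Beta}(k+1,m)$, $U$ is uniform on the simplex, $H'\sim\mathrm{DP}(\gamma)$, and the three are independent. Given $Y,S,H'$, the event $B$ says that $(U_1,\dots,U_k)$ lies in a set of the form

$$\Big\{u\in\mathbb R^k:\Big\|S\sum_{j=1}^ku_j\big(\psi(Y_j)-\psi(Y_0)\big)-f'\Big\|\le\rho\Big\}.$$

If two points $u,u'$ of this set agree in all coordinates after the $j$th, then $S|u_j-u_j'|d_j\le2\rho$. By Fubini's theorem, the set has volume at most $\prod_j2\rho/(Sd_j)$ when all $d_j>0$. The density of $(U_1,\dots,U_k)$ is at most $k!$. Thus the right side of (A.1) is at most

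$$(2\rho)^kk!\,ES^{-k}=(2\rho)^k(m+1)\cdots(m+k).\qquad\square$$

We say that a real signed measure $\mu$ has *at most $r$ sign changes* if there are $r'\le r$ points $y_j$, not necessarily distinct, such that $\prod_{j\le r'}(y-y_j)\,d\mu(y)$ has constant sign. Part (i) below is a form of Turán's lemma. It is included because it comes out of the same proof.

**LEMMA A.2.** *Let $\omega>0$.*

(i) *If $\mu$ is a complex measure supported on at most $r$ points, then*

$$|\hat\mu(\omega)|\le19^r\sup_{|\xi|\le\omega/2}|\hat\mu(\xi)|.$$

(ii) *If $\mu$ is a finite real signed measure with at most $r$ sign changes and $f=\mu*\phi_\tau$, then*

$$|\hat f(\omega)|\le19^re^{-3\tau^2\omega^2/8}\|f\|_1.$$

(iii) *If $f$ is a real linear combination of $k$ normal densities with arbitrary means and scales at least $\underline\sigma$, then*

$$|\hat f(\omega)|\le19^{2k}e^{-3\underline\sigma^2\omega^2/8}\|f\|_1.$$

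PROOF. Part (ii) is immediate if $\mu$ has constant sign. Decreasing $r$ if necessary, we may thus assume that there are exactly $r\ge1$ points $y_j$, which are the support points in (i) and the sign changes in (ii). Put

$$h=\frac\omega{2r},\qquad\zeta=e^{ihy},\qquad\zeta_j=e^{ihy_j},\qquad Q_j(y)=\prod_{t\le j}(\zeta-\zeta_t).$$

Newton's interpolation formula gives

$$e^{i\omega y}=\zeta^{2r}=\sum_{j=0}^{r-1}c_jQ_j(y)+c_r(y)Q_r(y). \tag{A.2}$$

For $j\le r$, the coefficient $c_j$ is a divided difference of order $j$ of $\zeta^{2r}$. It is thus the sum of all monomials of degree $2r-j$ in $j+1$ numbers of modulus one, and $|c_j|\le\binom{2r}j$. Each $Q_j$ is a trigonometric polynomial with frequencies in $[0,\omega/2]$, whose coefficients have absolute sum at most $2^j$.

In (i), $Q_r$ vanishes on the support of $\mu$. Integrating (A.2) gives the assertion, even with $8^r$ in place of $19^r$.

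For (ii), let

$$S(u)=\int_0^u\frac{2(1-\cos v)}{v^2}\,dv.$$

This function is entire of exponential type one. On $\mathbb R$ it is odd, increasing and bounded by $\pi$. Its derivative is at least $1-u^2/12\ge2/3$ on $[-2,2]$, so

$$|e^{iu}-1|\le\min(|u|,2)\le\tfrac32|S(u)|.$$

Hence $B(y)=\prod_jS(h(y-y_j))$ has exponential type at most $\omega/2$, and satisfies $|B|\le\pi^r$ and $|Q_r|\le(3/2)^r|B|$. Since $B\,d\mu$ has constant sign,

$$\int|Q_r|\,d|\mu|\le(3/2)^r\Big|\int B\,d\mu\Big|.$$

Integrate (A.2), and apply (2.4) to $Q_0,\dots,Q_{r-1}$ and $B$. We obtain

$$|\hat\mu(\omega)|\le\Big(\sum_{j<r}\binom{2r}j2^j+\binom{2r}r\Big(\frac{3\pi}2\Big)^r\Big)e^{\tau^2\omega^2/8}\|f\|_1\le(6\pi)^re^{\tau^2\omega^2/8}\|f\|_1.$$

Multiplying by $e^{-\tau^2\omega^2/2}$ proves (ii), as $6\pi<19$.

In (iii), both sides are continuous in the scales, so we may assume that these are distinct and larger than $\underline\sigma$. Then $f=\mu*\phi_{\underline\sigma}$, where the density of $\mu$ is a combination of $k$ normal densities with distinct variances. By (R2), $\mu$ has at most $2(k-1)$ sign changes, and (ii) applies. $\square$
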